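# A Sharp Lower Bound for Resolvent-Free Approximation of Zeros of Single-Valued Maximal Monotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chidume and Djitté (2012) approximated zeros of bounded maximal monotone operators without computing resolvents. We show that this cannot be done for all unbounded operators, even for single-valued, hemicontinuous subdifferentials of strongly convex functions with a common, known, linear domain. This domain $D$ is a specially constructed dense subspace of $\ell_2$. At each step a process may inspect the operator and its potential on a whole polytope in $D$, so line searches and adaptive Galerkin methods are included. If $B$ is maximal monotone, $B0=0$ and $\|e\|=1$, then the solution of $z+Bz=e$ lies within $1/2$ of $e/2$. We prove that, for single-valued hemicontinuous subdifferentials $B$ with domain $D$ and a suitable $e$, the least worst-case limiting error of such processes is exactly $1/2$.

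## 1. Introduction

Let $A$ be a maximal monotone operator in a real Hilbert space $H$. This paper concerns the inclusion

$$0\in Az. \tag{1.1}$$

When a solution exists, the proximal point algorithm of Martinet [1] and Rockafellar [2] converges weakly to one. Güler [3] showed that strong convergence can fail, and strongly convergent modifications were given by Solodov and Svaiter [4], Xu [5] and others. All these methods use the resolvents $(I+\lambda A)^{-1}$. Chidume and Djitté [6, question (Q3)] asked whether strong convergence to a solution of (1.1) can be secured without resolvents. In Hilbert space their answer is as follows.

**Theorem CD** ([6, Corollary 3.3]). *Let $A:H\to H$ be maximal monotone and bounded on bounded sets, and suppose that $A$ has a zero. Let $\lambda_n,\theta_n\in(0,1)$ satisfy $\theta_n\downarrow0$, $\lambda_n=o(\theta_n)$, $\sum\lambda_n\theta_n=\infty$, $\sum\lambda_n^2<\infty$ and $\theta_{n-1}/\theta_n-1=o(\lambda_n\theta_n)$. Given $x_1\in H$, there is $\gamma_0>0$ such that, if $\lambda_n\le\gamma_0\theta_n$ for all $n$, the sequence*

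$$x_{n+1}=x_n-\lambda_nAx_n-\lambda_n\theta_n(x_n-x_1) \tag{1.2}$$

*converges strongly to a zero of $A$.*

Iterations of this type go back to Bruck [7] and Reich [8]. Chidume [9] later treated bounded accretive operators in uniformly smooth spaces, and Findling and Kohlenbach [10] gave a quantitative analysis of his theorem.

For unbounded operators, other hypotheses have been used. Bruck [11] solved $y\in z+Bz$ by a scheme that relies on local boundedness. Williamson [12] gave a scheme for $z+Bz=0$ with $B$ densely defined, and proved convergence when $\|z_n+Bz_n\|=O(n^{1/2})$. An operator whose domain has interior points can be reconstructed from its values on a dense subset of the interior; see Borwein and Yao [13]. Caruso and Michelangeli [14] studied obstructions to one class of methods, the Krylov methods, for unbounded linear operators.

These results suggest two questions.

**(Q1)** Suppose that $A$ is single-valued and its domain is a known linear subspace. Can a zero always be approximated from values of $A$, by a scheme of any form?

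**(Q2)** If not, how small an error can be guaranteed?

We answer (Q1) in the negative and determine the exact worst-case error in (Q2) for strongly monotone operators. We use the following definitions.

**Definition 1.1.** For a linear subspace $D$ of $H$, let $\mathcal G(D)$ be the class of lower semicontinuous convex functions $g:H\to[0,\infty]$ with $g(0)=0$ such that:

- $\partial g(z)$ is a singleton $\{Bz\}$ for $z\in D$ and is empty for $z\notin D$;
- $B$ is *hemicontinuous*, that is, weakly continuous on each segment in $D$.

Fix a unit vector $e$. For $g\in\mathcal G(D)$, put

$$f(z):=\tfrac12\|z-e\|^2+g(z),\qquad Az:=z+Bz-e. \tag{1.3}$$

Then $A=\partial f$ is single-valued, maximal monotone and strongly monotone with constant $1$. Its unique zero is $z_g:=(I+B)^{-1}e$. Since $B0=0$, monotonicity gives $\langle e-z_g,z_g\rangle\ge0$, that is,

$$\|z_g-e/2\|\le 1/2. \tag{1.4}$$

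**Definition 1.2.** A *polytope* is the convex hull of a finite set. A *resolvent-free process on $D$* assigns to each $g\in\mathcal G(D)$ polytopes $C_1,C_2,\ldots\subset D$ and iterates $z_1,z_2,\ldots\in H$. The polytope $C_1$ is independent of $g$, while $z_n$ and $C_{n+1}$ are functions of the restrictions of $g$ and $B$ to $C_1,\dots,C_n$.

These functions are arbitrary and may depend on $D$ and $e$. One-point polytopes give (1.2) and every other scheme that makes finitely many evaluations per step. Larger polytopes allow exact line searches. They also allow exact Galerkin solutions on finite-dimensional subspaces of $D$: one enlarges a cube in the subspace until the minimizer of $f$ on the cube is interior.

We construct a dense subspace $D$ on which no such process improves on (1.4) in the worst case, even in the limit (Theorem 3.1 and Corollary 3.2). In particular, none always converges weakly to the zero of $A$. The failure does not come from an unfavorable selection of a set-valued operator or from ignorance of its domain. I have not found a result of this kind for single-valued operators in the literature.

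The use of indistinguishable instances is the classical method of Nemirovsky and Yudin [15]. Their lower bounds for Lipschitz convex problems decay with the number of steps, whereas ours does not. Our functions have a gap of the kind discovered by Lavrentiev [16], which is known to defeat standard finite element methods; see Ball and Knowles [17]. Here the gap must also defeat trial spaces chosen adaptively with full knowledge of the domain. We place it on a random branch of the dyadic tree, a familiar source of uncountably many almost disjoint directions (compare James [18]). The main work is to make the domain independent of the branch without letting any one step reveal that branch.

## 2. Preliminaries

We need the following classical result.

**Theorem 2.1** (Moreau [19]). *If $g:H\to(-\infty,\infty]$ is proper, convex and lower semicontinuous, then $\partial g$ is maximal monotone. For each $e\in H$, the point $(I+\partial g)^{-1}e$ is the unique minimizer of $\frac12\|\cdot-e\|^2+g$.*

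Let $\mathcal T$ be the set of finite words in $\{0,1\}$, including the empty word. The length $|\nu|$ of a word $\nu$ is its *level*. Give $\Sigma:=\{0,1\}^{\mathbb N}$ the fair coin-tossing measure. For $s\in\Sigma$, let $s|n$ be its initial word of length $n$, and let $[s]:=\{s|n:n\ge0\}$.

Let $X:=\ell_2(\mathcal T)$, with unit vectors $e_\nu$. For $S\subset\mathcal T$, the vector $x1_S$ agrees with $x$ on $S$ and vanishes elsewhere. For $n\ge2$, let $\pi_n$ be the coordinate projection onto the levels $0,\dots,n-2$. We write $r_+:=\max\{r,0\}$.

We shall choose numbers $c_0=1/4$, $c_1=1/8$ and $0<c_n\le c_{n-1}/2$. In terms of these, put

$$\tau_n:=2^{-n}c_n,\qquad w_n:=c_n\tau_{n+1},\qquad b_t:=\sum_{n\ge0}c_ne_{t|n}\quad(t\in\Sigma),$$

$$V:=\Big\{x\in X:\ \|x\|_V^2:=\sum_\nu (x_\nu/w_{|\nu|})^2<\infty\Big\},\qquad Y:=V+\operatorname{span}\{b_t:t\in\Sigma\}. \tag{2.1}$$

The space $Y$ contains all finitely supported vectors. It lies in $\ell_1(\mathcal T)$, because $\sum_n2^nw_n^2<\infty$ and $\|b_t\|_1\le1/2$. It is the increasing union of the sets

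$$K_k:=\Big\{v+\sum_{i=1}^k\lambda_ib_{t_i}:\ \|v\|_V\le k,\ |\lambda_i|\le k,\ t_i\in\Sigma\Big\},\qquad k\ge1.$$

These sets are compact, since $w_n\to0$ and $t\mapsto b_t$ is continuous. Note that $\pi_nK_k$ depends only on $c_0,\dots,c_{n-1}$.

We now choose the $c_n$, together with a penalty function for each $S\subset\mathcal T$. The penalty pushes coordinates toward zero. It is switched off at later levels if the point appears to belong to some $K_k$ and the squared forces already exerted have sum at least $k+1$.

Fix a nondecreasing $C^\infty$ function $\omega$ on $\mathbb R$ with $\omega(t)=t$ for $t\le1/2$ and $\omega(t)\le\min\{t,1\}$ everywhere. For $|\nu|=n$, put $a_\nu:=2^{-n/2}$ if $\nu\in S$ and $a_\nu:=1$ otherwise. Define

$$\chi_\nu(r):=a_\nu\,\omega\Big(\frac{r_+}{a_\nu w_n}\Big).$$

Then $\chi_\nu$ is nondecreasing, $\chi_\nu^2$ has a locally Lipschitz derivative, and

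$$0\le\chi_\nu(r)\le\min\{a_\nu,\,r_+/w_n\},\qquad \chi_\nu(r)=r_+/w_n\quad\text{for } r\le a_\nu w_n/2. \tag{2.2}$$

Starting from $\rho_0=\rho_1=0$, we define functions on $X$ by

$$r_\nu(x):=|x_\nu|-c_{|\nu|}\rho_{|\nu|}(x),\qquad \mu_\nu(x):=\chi_\nu(r_\nu(x)),$$

$$\beta_n(x):=\sum_{|\nu|\le n-2}\mu_\nu(x)^2,\qquad \rho_n(x):=\psi_n(\pi_nx,\beta_n(x))\quad(n\ge2). \tag{2.3}$$

Here $\psi_n:\pi_nX\times\mathbb R\to[0,n]$ is a $C^\infty$ function, independent of $S$, with two properties:

- **(P1)** $\psi_n(y,\beta)=n$ if $y\in\pi_nK_k$ and $\beta\ge k+1$ for some $k\le n$.
- **(P2)** $\psi_n(y,\beta)=0$ unless $\operatorname{dist}(y,\pi_nK_k)<1/n$ and $\beta>k$ for some $k\le n$.

Such a function exists because the closed set in (P1) lies inside the open set in (P2).

The choices are made in the following order. Suppose that $n\ge2$ and that $c_j,\rho_j$ are known for $j<n$. Then $\pi_nK_k$ and $\beta_n$ are known, so we can choose $\psi_n$ and define $\rho_n$. For $|\nu|=j$, the inequality $\rho_j\ge0$ gives

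$$\mu_\nu^2=\chi_\nu^2(x_\nu-c_j\rho_j)+\chi_\nu^2(-x_\nu-c_j\rho_j). \tag{2.4}$$

By induction, $\beta_n$ and $\rho_n$ are therefore functions of $\pi_nx$ with locally Lipschitz gradients. By (P2), $\rho_n$ has bounded support in the finite-dimensional space $\pi_nX$, so its gradient is bounded and Lipschitz. Only finitely many functions $\rho_n$ occur as $S$ varies. We can thus choose $c_n\in(0,c_{n-1}/2]$ such that, for every $S$,

$$\sup_x\|c_n\nabla\rho_n(x)\|\le4^{-n},\qquad \operatorname{Lip}(c_n\nabla\rho_n)\le4^{-n}. \tag{2.5}$$

This completes the recursion. The sequence $(c_n)$ and the space $Y$ do not depend on $S$.

Define

$$\phi_\nu(x):=\int_0^{r_\nu(x)}\chi_\nu(t)\,dt,\qquad \Pi_S(x):=\tfrac14\|x\|^2+\sum_\nu\phi_\nu(x),$$

$$R(x):=\sum_\nu\mu_\nu(x)\,c_{|\nu|}\nabla\rho_{|\nu|}(x),\qquad G_S(x)_\nu:=\tfrac12x_\nu+\mu_\nu(x)\operatorname{sgn}x_\nu-R(x)_\nu. \tag{2.6}$$

By (2.5), the series for $R$ converges absolutely and uniformly, so $R:X\to X$ is continuous. Since $\mu_\nu(x)=0$ when $x_\nu=0$, each coordinate of $G_S$ is continuous.

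**Lemma 2.2.** *For every $S\subset\mathcal T$, the following hold.*

*(i) $\Pi_S$ is convex and lower semicontinuous, and $0\le\Pi_S(x)\le\frac14\|x\|^2+\|x\|_1$.*

*(ii) If $\Pi_S(x)<\infty$ and $y\in\ell_1(\mathcal T)$, then $t\mapsto\Pi_S(x+ty)$ is finite and has derivative $\sum_\nu G_S(x)_\nu y_\nu$ at $0$.*

*(iii) $G_S(K_k)$ is a bounded subset of $X$ for each $k$, and $G_S(x)\in\partial\Pi_S(x)$ for $x\in Y$.*

*(iv) If $\sum_\nu\mu_\nu(x)^2<\infty$, then $x\in Y$ or $x1_{\mathcal T\setminus S}\in V$.*

*(v) If $S'\subset S$ and $|x_\nu|\le\frac12\,2^{-|\nu|/2}w_{|\nu|}$ for all $\nu\in S\setminus S'$, then $\Pi_S(x)=\Pi_{S'}(x)$ and $G_S(x)=G_{S'}(x)$.*

*Proof.* (i) Let $|\nu|=n$. Put $\kappa_\nu:=4^{-n}$ if $n\ge2$ and $\kappa_\nu:=0$ otherwise, so that $\sum_\nu\kappa_\nu=1/2$. Splitting $\phi_\nu$ as in (2.4) shows that it is $C^1$, with

$$\nabla\phi_\nu(x)=\mu_\nu(x)\big(\operatorname{sgn}(x_\nu)e_\nu-c_n\nabla\rho_n(x)\big).$$

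Since $\chi_\nu$ is nondecreasing and $0\le\mu_\nu\le1$, we obtain from (2.5)

$$\phi_\nu(y)-\phi_\nu(x)\ge\mu_\nu(x)\big(r_\nu(y)-r_\nu(x)\big)\ge\langle\nabla\phi_\nu(x),y-x\rangle-\tfrac12\kappa_\nu\|y-x\|^2.$$

Hence each $\phi_\nu+\frac12\kappa_\nu\|\cdot\|^2$ is nonnegative, continuous and convex. Their sum is $\Pi_S$. The upper bound follows from $\phi_\nu(x)\le|x_\nu|$.

(ii) The derivative of $t\mapsto\phi_\nu(x+ty)$ is bounded in modulus by $|y_\nu|+\kappa_\nu\|y\|$. This bound is summable, so we may differentiate term by term.

(iii) Let $x=v+\sum_{i\le k}\lambda_ib_{t_i}\in K_k$ and put $m:=k^2+k$. Then $|x_\nu|\le mc_{|\nu|}$ for all $\nu$.

On each level, at most $k$ words lie on the branches $[t_i]$. For the other words, (2.2) gives $\mu_\nu\le|v_\nu|/w_{|\nu|}$. Each level therefore contributes at most $m$ to $\sum\mu_\nu^2$.

If $n\ge m$ and $\beta_n(x)\ge k+1$, then $\rho_n(x)=n$ by (P1), and level $n$ contributes nothing. Thus, if level $n$ does contribute, either $n<m$ or $\beta_n(x)<k+1$. The sum over the levels up to $n$ is then at most $m^2$ or $k+1+2m$, respectively. Consequently

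$$\sum_\nu\mu_\nu(x)^2\le\max\{m^2,\ k+1+2m\}.$$

This proves boundedness. It also shows that $\sum_\nu(\nabla\phi_\nu(x)+\kappa_\nu x)$ converges in $X$ to $G_S(x)$. Summing the gradient inequalities of the convex functions in (i) gives $G_S(x)\in\partial\Pi_S(x)$.

(iv) Suppose first that $\rho_n(x)\ne0$ for infinitely many $n$. Since $(\beta_n(x))$ is bounded, (P2) provides a single $k$ and, for infinitely many $n$, points $y^n\in K_k$ with $\|\pi_n(x-y^n)\|<1/n$. By compactness, $x\in K_k$.

Otherwise $\rho_n(x)=0$ for all large $n$. Then, for all but finitely many $\nu\notin S$,

$$\mu_\nu(x)=\omega(|x_\nu|/w_{|\nu|})<1/2,$$

and hence $\mu_\nu(x)=|x_\nu|/w_{|\nu|}$. Thus $x1_{\mathcal T\setminus S}\in V$.

(v) By (2.2), the functions $\chi_\nu$ belonging to $S$ and $S'$ agree on $(-\infty,|x_\nu|]$. So do their primitives and the derivatives of their squares. This interval contains $r_\nu(x)$. Induction using (2.3) and (2.4) now shows that $\beta_n$, $\rho_n$ and their gradients have the same values at $x$ for $S$ and for $S'$. The same follows for all $\mu_\nu(x)$ and $\phi_\nu(x)$. $\square$

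From now on,

$$H:=\mathbb R\oplus X,\qquad e:=(1,0),\qquad D:=\mathbb R\oplus Y. \tag{2.7}$$

Fix $\eta\in(0,1)$ and $s\in\Sigma$. For $z=(\alpha,x)\in H$ and $n\ge0$, put

$$u_{-1}(z):=\eta\alpha,\qquad u_n(z):=x_{s|n}/c_n,\qquad d_n:=u_n-u_{n-1}.$$

We identify the bounded linear functionals $d_n$ with vectors of $H$. Let

$$\delta_n:=\eta^2\,2^{-n/2}\tau_n,\qquad \sigma_n(t):=\operatorname{sgn}(t)\,(|t|-\delta_n)_+,$$

$$E_s(z):=\eta^{-3}\sum_{n\ge0}2^n\sigma_n(d_n(z))^2,\qquad F_n(z):=2^{n+1}\eta^{-3}\sigma_n(d_n(z)). \tag{2.8}$$

The function $E_s:H\to[0,\infty]$ is convex and lower semicontinuous. Its $n$th term has gradient $F_n(z)d_n$.

**Lemma 2.3.** *Let $z=(\alpha,x)\in H$.*

*(i) $(F_n(z)/c_n)\in\ell_2$ if and only if $x1_{[s]}\in V+\mathbb Rb_s$.*

*(ii) If $z\in D$, then $E_s(z)<\infty$, and $E_s'(z):=\sum_nF_n(z)d_n$ converges in $H$ and belongs to $\partial E_s(z)$. Both $E_s$ and $E'_s$ are continuous on segments in $D$.*

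*(iii) If $u_n(z)\to0$, then $E_s(z)\ge|\alpha|-\eta$.*

*Proof.* (i) We have $F_n/c_n=2\eta^{-3}\sigma_n(d_n)/\tau_n$ and $(\delta_n/\tau_n)\in\ell_2$. So the first condition says that $(d_n/\tau_n)\in\ell_2$. The second says that $((u_n-\ell)/\tau_{n+1})\in\ell_2$ for some real $\ell$. It implies the first by the triangle inequality.

Conversely, if $(d_n/\tau_n)\in\ell_2$, then $u_n$ has a limit $\ell$, and

$$\frac{|u_n-\ell|}{\tau_{n+1}}\le\sum_{j\ge0}2^{-j}\frac{|d_{n+1+j}|}{\tau_{n+1+j}}.$$

The right side is square summable in $n$ by Minkowski's inequality.

(ii) If $t\ne s$, then $b_t1_{[s]}$ has finite support. Hence the conditions in (i) hold on $D$. For $M\ge N\ge1$,

$$\Big\|\sum_{n=N}^MF_nd_n\Big\|\le2\Big(\sum_{n=N}^M\frac{F_n^2}{c_n^2}\Big)^{1/2},\qquad E_s=\eta^3\sum_n2^{-n-2}F_n^2.$$

Thus both series converge. They converge uniformly on a segment in $D$, because the convex function $|F_n|$ is bounded there by its values at the endpoints. Summing the gradient inequalities of the terms of $E_s$ gives $E_s'(z)\in\partial E_s(z)$.

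(iii) We use $\sum\delta_n\le\eta^2/2$ and the inequality $|t|\le\eta^{-2}2^nt^2+\eta^22^{-n-2}$. They give

$$\eta|\alpha|\le\sum_n|d_n|\le\sum_n\delta_n+\sum_n|\sigma_n(d_n)|\le\eta^2+\eta E_s(z).\qquad\square$$

## 3. Nonapproximability of Zeros of Single-Valued Maximal Monotone Operators

The main result says that the zero can be placed close to any point of the segment $[0,e]$, a diameter of the ball in (1.4), without changing anything that a process observes.

**Theorem 3.1.** *Let $H$ be a separable infinite-dimensional real Hilbert space and let $e$ be a unit vector. There is a dense linear subspace $D$ of $H$ with the following property. For each $\varepsilon\in(0,1)$ there are functions $g_{s,\xi}\in\mathcal G(D)$, indexed by $s\in\Sigma$ and $\xi\in[0,1]$, such that:*

*(a) the points $z_{s,\xi}:=(I+\partial g_{s,\xi})^{-1}e$ satisfy $\|z_{s,\xi}-\xi e\|\le\varepsilon$ for all $s$ and $\xi$;*

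*(b) for each resolvent-free process on $D$, for almost every $s$, all the polytopes and iterates that the process assigns to $g_{s,\xi}$ are independent of $\xi$.*

*Proof.* After applying a linear isometry, we may take $H$, $e$ and $D$ as in (2.7). Put $\eta:=\varepsilon^2/5$ and

$$h(r):=\int_0^r\min\{1,t_+/\eta\}\,dt,\qquad\Theta(p,q):=2p+h(q-p).$$

The function $h$ is convex, nonnegative and $C^1$. It vanishes on $(-\infty,0]$ and satisfies $r-\eta/2\le h(r)\le r_+$. Thus $\Theta$ is convex and $C^1$, and its partial derivative $\Theta_p$ lies in $[1,2]$. With $\Theta(\infty,q):=\infty$, define

$$g_{s,\xi}(z):=\Pi_{[s]}(x)+\Theta\big(E_s(z),\,(1-\xi)\alpha-\eta\big),\qquad z=(\alpha,x). \tag{3.1}$$

The second term is the supremum of the continuous convex functions obtained by replacing $E_s$ by its partial sums. Hence $g:=g_{s,\xi}$ is convex and lower semicontinuous. Also $g\ge0$ and $g(0)=0$. Below, $G:=G_{[s]}$, and $\Theta_p,\Theta_q$ are evaluated at the argument in (3.1).

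*Step 1. The subdifferential is at most single-valued, and it is empty outside $D$.*

Let $(\zeta,y)\in\partial g(z)$, so that $g(z)<\infty$. Consider a direction $v=(v_0,v')$ such that $v'\in\ell_1(\mathcal T)$ and $d_n(v)=0$ for all but finitely many $n$. By Lemma 2.2(ii), $t\mapsto g(z+tv)$ is differentiable at $0$. Therefore

$$\zeta v_0+\langle y,v'\rangle=\sum_\nu G(x)_\nu v'_\nu+\Theta_p\sum_nF_n(z)d_n(v)+(1-\xi)\Theta_qv_0. \tag{3.2}$$

The directions $e$ and $(0,e_\nu)$ determine $(\zeta,y)$ uniquely.

For $\nu\notin[s]$, (3.2) gives $y_\nu=G(x)_\nu$. By (2.6), $\sum_{\nu\notin[s]}\mu_\nu(x)^2<\infty$. On the branch we have $\mu_{s|n}(x)\le2^{-n/2}$. Lemma 2.2(iv) now shows that

$$x\in Y\quad\text{or}\quad x1_{\mathcal T\setminus[s]}\in V. \tag{3.3}$$

Next take $v=(0,\sum_{j\ge n}c_je_{s|j})$. Then $d_n(v)=1$, and $d_j(v)=0$ for $j\ne n$. Equation (3.2) becomes

$$\Theta_pF_n(z)=\sum_{j\ge n}c_j\big(y-G(x)\big)_{s|j},$$

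whence

$$\frac{|F_n(z)|}{c_n}\le\sum_{i\ge0}2^{-i}\big|\big(y-G(x)\big)_{s|(n+i)}\big|.$$

The restriction of $y-G(x)$ to $[s]$ is square summable, by (2.6) and the bound on $\mu_{s|n}$. So $(F_n(z)/c_n)\in\ell_2$, and Lemma 2.3(i) gives $x1_{[s]}\in Y$. Together with (3.3), this yields $x\in Y$.

*Step 2. The function $g$ belongs to $\mathcal G(D)$.*

For $z\in D$, put

$$Bz:=(0,G(x))+\Theta_pE_s'(z)+(1-\xi)\Theta_q\,e. \tag{3.4}$$

Since $\Theta$ is convex and $\Theta_p>0$, Lemmas 2.2(iii) and 2.3(ii) give $Bz\in\partial g(z)$. By Step 1, $\partial g$ is the single-valued operator $B$ with domain exactly $D$.

The last two terms of (3.4) are continuous on segments in $D$. A segment in $Y$ lies in one set $K_k$. On it, $G$ is bounded and has continuous coordinates, so it is weakly continuous. Thus $B$ is hemicontinuous.

*Step 3. Proof of (a).*

By Theorem 2.1, $z_{s,\xi}$ minimizes $f=\frac12\|\cdot-e\|^2+g$. Put $m_\xi:=(1-\xi^2)/2$. For $p\ge0$ we have $\Theta(p,q)\ge q-\eta/2$, so

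$$f(z)\ge\tfrac12\|z-e\|^2+(1-\xi)\alpha-\tfrac32\eta=\tfrac12\|z-\xi e\|^2+m_\xi-\tfrac32\eta.$$

At $\bar z:=(\xi,\eta\xi b_s)$ all the $d_n$ vanish, so $E_s(\bar z)=0$. Also $\|\eta\xi b_s\|\le\|\eta\xi b_s\|_1\le\eta/2$. Lemma 2.2(i) gives

$$f(\bar z)\le\tfrac12(1-\xi)^2+\xi(1-\xi)+\tfrac3{16}\eta^2+\tfrac12\eta\le m_\xi+\eta. \tag{3.5}$$

Comparing the two bounds, we obtain $\|z_{s,\xi}-\xi e\|^2\le5\eta=\varepsilon^2$.

*Step 4. The information contained in one polytope.*

Call $s$ *good* for a polytope $C\subset D$ if each vertex $(\alpha,x)$ of $C$ satisfies

$$x_{s|n}=o(2^{-n/2}w_n). \tag{3.6}$$

Almost every $s$ is good for $C$. Indeed, for $v\in V$,

$$\int_\Sigma\sum_n2^n\,(v_{s|n}/w_n)^2\,ds=\|v\|_V^2<\infty,$$

and for $s\ne t$ the coordinates $(b_t)_{s|n}$ vanish for large $n$.

*Claim.* For each polytope $C\subset D$ there is a countable set $\mathcal R(C)$ such that, whenever $s$ is good for $C$, the pair $(g_{s,\xi}|_C,\ \partial g_{s,\xi}|_C)$ is independent of $\xi$ and belongs to $\mathcal R(C)$.

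Let $s$ be good for $C$. By convexity, (3.6) holds uniformly on $C$. Equivalently, $u_n=o(2^{-n/2}\tau_{n+1})$ uniformly on $C$. Lemma 2.3(iii) gives $E_s(z)\ge(1-\xi)\alpha-\eta$ on $C$. So $h$ and $h'$ vanish at the argument occurring in (3.1), and

$$g(z)=\Pi_{[s]}(x)+2E_s(z),\qquad Bz=(0,G_{[s]}(x))+2E'_s(z)\qquad(z\in C). \tag{3.7}$$

These expressions do not involve $\xi$.

Moreover, there is $N$ such that, throughout $C$,

$$|x_{s|n}|\le\tfrac12\,2^{-n/2}w_n,\qquad |d_n(z)|\le\delta_n\qquad(n\ge N).$$

By the first inequality and Lemma 2.2(v), we may replace $[s]$ in (3.7) by $\{s|n:n<N\}$. By the second, all terms of $E_s$ and $E_s'$ with $n\ge N$ vanish on $C$. Both restrictions in (3.7) are therefore determined by the finite word $s|N$. There are countably many such words, which proves the claim.

*Step 5. Proof of (b).*

Fix a process. Call a finite sequence of responses $(\mathfrak r_1,\dots,\mathfrak r_n)$ *admissible* if, for each $j\le n$, the process prescribes a polytope $C_j$ after $\mathfrak r_1,\dots,\mathfrak r_{j-1}$, and $\mathfrak r_j\in\mathcal R(C_j)$. The empty sequence is admissible.

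By induction on $n$, there are only countably many admissible sequences. So the process prescribes only countably many polytopes after them, and almost every $s$ is good for all these polytopes.

Fix such an $s$. Suppose that the first $n$ responses for $g_{s,\xi}$ are admissible and independent of $\xi$. Then $C_{n+1}$ is independent of $\xi$, and $s$ is good for it. By the claim, the first $n+1$ responses are admissible and independent of $\xi$. Induction proves (b). $\square$

In the remaining statements, $H$, $e$ and $D$ are as in Theorem 3.1.

**Corollary 3.2.** *With the infimum taken over all resolvent-free processes on $D$,*

$$\inf\ \sup_{g\in\mathcal G(D)}\ \limsup_{n\to\infty}\big\|z_n-(I+\partial g)^{-1}e\big\|=\frac12.$$

*The constant process $z_n=e/2$ attains the infimum. The value remains $1/2$ if the norm of the error is replaced by the modulus of its component along $e$.*

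*Proof.* The upper bound is (1.4). Given a process and $\varepsilon$, choose $s$ as in Theorem 3.1(b). The iterates for $\xi=0$ and $\xi=1$ coincide, whereas

$$\langle z_{s,1}-z_{s,0},e\rangle\ge1-2\varepsilon.$$

For one of these two values of $\xi$, we therefore have $|\langle z_n-z_{s,\xi},e\rangle|\ge\frac12-\varepsilon$ for infinitely many $n$. Let $\varepsilon\to0$. $\square$

**Corollary 3.3.** *For each resolvent-free process on $D$ there is a single-valued, hemicontinuous, strongly monotone and maximal monotone operator $A:D\to H$, of the form (1.3), for which the iterates do not converge weakly to the unique zero of $A$.*

*Proof.* This follows from the last assertion of Corollary 3.2. $\square$

**Corollary 3.4.** *Fix $\varepsilon$ and the family in Theorem 3.1. Let a resolvent-free process on $D$ depend on a random parameter, with iterates jointly measurable in that parameter and $(s,\xi)$. Then, for some $(s,\xi)$, the probability that the iterates converge weakly to $z_{s,\xi}$ is at most $2\varepsilon$.*

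*Proof.* Consider the measurable event that $\langle z_n,e\rangle$ has a limit within $\varepsilon$ of $\xi$. By (a), it contains the event of weak convergence to $z_{s,\xi}$. For each value of the random parameter and almost every $s$, its section in $\xi$ has length at most $2\varepsilon$, by (b). The conclusion follows from Fubini's theorem. $\square$

## 4. Approximation of Minimizers by Adaptive Ritz Methods

The same construction gives a Lavrentiev gap for every adaptive choice of polytopes in $D$. The gap can be almost the whole difference between the value at the origin and the minimum.

**Theorem 4.1.** *For each resolvent-free process on $D$ and each $\varepsilon\in(0,1)$, there is $g\in\mathcal G(D)$ such that the function $f$ in (1.3) satisfies*

$$f(0)=\tfrac12,\qquad \min_Df\le\varepsilon,\qquad \inf\Big\{f(z):z\in\operatorname{span}\bigcup_nC_n\Big\}\ge\tfrac12-\varepsilon,$$

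*where the $C_n$ are the polytopes that the process assigns to $g$.*

*Proof.* Take $g=g_{s,1}$, with $s$ as in Step 5. The minimizer of $f$ belongs to $D$, and $\min f\le\eta\le\varepsilon$ by (3.5).

Since $s$ is good for all the $C_n$, we have $u_j(z)\to0$ for every $z=(\alpha,x)$ in their linear span. Lemma 2.3(iii) and the inequality $g\ge2E_s$ give

$$f(z)\ge\tfrac12(\alpha-1)^2+2|\alpha|-2\eta\ge\tfrac12-2\eta\ge\tfrac12-\varepsilon.\qquad\square$$

*Remark 4.2.* A special domain is necessary. Suppose that $D'$ is a separable Banach space continuously embedded in $H$, such as the Sobolev space $H^2(0,1)$ in $L_2(0,1)$. For $g\in\mathcal G(D')$, the function $f$ is finite, convex and lower semicontinuous on $D'$, hence continuous there. Let $z_n$ minimize $f$ over the convex hull of the first $n$ terms of a dense sequence in $D'$. The standard Ritz argument gives

$$\tfrac12\|z_n-z_g\|^2\le f(z_n)-f(z_g)\to0.$$

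So the lower bound does not hold on such domains.

*Remark 4.3.* If $A$ is strongly monotone with constant $1$ and has a zero $z^*$, then one evaluation at a point $x_1$ of its domain gives

$$\big\|z^*-(x_1-\tfrac12Ax_1)\big\|\le\tfrac12\|Ax_1\|.$$

For the operators (1.3), we have $A0=-e$. Corollary 3.2 shows that the constant $1/2$ in this estimate cannot be lowered, in the worst case, by any resolvent-free process. By contrast, one evaluation of the resolvent of $B$ gives the zero exactly.

## References

[1] B. Martinet, "Régularisation d'inéquations variationnelles par approximations successives," *Revue Française d'Informatique et de Recherche Opérationnelle*, vol. 4, pp. 154–158, 1970.

[2] R. T. Rockafellar, "Monotone operators and the proximal point algorithm," *SIAM Journal on Control and Optimization*, vol. 14, pp. 877–898, 1976.

[3] O. Güler, "On the convergence of the proximal point algorithm for convex minimization," *SIAM Journal on Control and Optimization*, vol. 29, pp. 403–419, 1991.

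[4] M. V. Solodov and B. F. Svaiter, "Forcing strong convergence of proximal point iterations in a Hilbert space," *Mathematical Programming*, vol. 87, pp. 189–202, 2000.

[5] H.-K. Xu, "Iterative algorithms for nonlinear operators," *Journal of the London Mathematical Society*, vol. 66, pp. 240–256, 2002.

[6] C. E. Chidume and N. Djitté, "Strong convergence theorems for zeros of bounded maximal monotone nonlinear operators," *Abstract and Applied Analysis*, vol. 2012, Article ID 681348, 2012.

[7] R. E. Bruck, Jr., "A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space," *Journal of Mathematical Analysis and Applications*, vol. 48, pp. 114–126, 1974.

[8] S. Reich, "An iterative procedure for constructing zeros of accretive sets in Banach spaces," *Nonlinear Analysis*, vol. 2, pp. 85–92, 1978.

[9] C. E. Chidume, "Strong convergence theorems for bounded accretive operators in uniformly smooth Banach spaces," *Contemporary Mathematics*, vol. 659, pp. 31–41, 2016.

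[10] R. Findling and U. Kohlenbach, "Rates of convergence and metastability for Chidume's algorithm for the approximation of zeros of accretive operators in Banach spaces," *Numerical Functional Analysis and Optimization*, vol. 45, pp. 216–233, 2024.

[11] R. E. Bruck, Jr., "The iterative solution of the equation $y\in x+Tx$ for a monotone operator $T$ in Hilbert space," *Bulletin of the American Mathematical Society*, vol. 79, pp. 1258–1261, 1973.

[12] T. E. Williamson, "Geometric estimation of the solution to $x+Tx=0$ for unbounded densely defined monotone operator $T$ in Hilbert space," *Proceedings of the American Mathematical Society*, vol. 74, pp. 278–284, 1979.

[13] J. M. Borwein and L. Yao, "Structure theory for maximally monotone operators with points of continuity," arXiv:1203.1101, 2012.

[14] N. A. Caruso and A. Michelangeli, "Krylov solvability of unbounded inverse linear problems," arXiv:2001.08127, 2020.

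[15] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[16] M. Lavrentieff, "Sur quelques problèmes du calcul des variations," *Annali di Matematica Pura ed Applicata*, vol. 4, pp. 7–28, 1927.

[17] J. M. Ball and G. Knowles, "A numerical method for detecting singular minimizers," *Numerische Mathematik*, vol. 51, pp. 181–197, 1987.

[18] R. C. James, "A separable somewhat reflexive Banach space with nonseparable dual," *Bulletin of the American Mathematical Society*, vol. 80, pp. 738–743, 1974.

[19] J.-J. Moreau, "Proximité et dualité dans un espace hilbertien," *Bulletin de la Société Mathématique de France*, vol. 93, pp. 273–299, 1965.
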